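# How Short Can Follow-Up Be? Integer Partitions and the Cost of Learning Progressive Subtypes under Delayed Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Krishnan and Sontag showed that, without noise, $P+1$ visits per patient identify polynomial disease subtypes of degree $P$ despite delayed entry, however close together the visits are. We determine what short follow-up costs once there is noise. We consider one biomarker, $K\ge2$ increasing trajectories, a known smooth link, Gaussian noise of known variance at most one, and $M\ge2$ equally spaced visits in a window of length $w\to0$. The law of entry is unknown and may depend on subtype.

Let $r$ be the least integer such that $0,1,\dots,r$ have, in total, more than $K$ partitions into parts of size at most $\min(M-1,P)$. For almost all trajectories, recovery to a small fixed accuracy takes $\Theta(w^{-2r})$ patients, provided the entry densities are generic and positive on a common range of severities that avoids a finite set. The exponent is $2K$ with two visits. With enough visits and a high enough degree it is $(3/\pi^2+o(1))\log^2K$. For nongeneric entry densities it at most doubles. If the distinct trajectories may also be nongeneric, the worst-case exponent is exactly $4K-2$ for every number of visits.

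## 1 Introduction

Chronic diseases unfold over decades, while a cohort often follows each patient for a year or two. Disease phenotyping must therefore assemble long trajectories from short records whose subtype and disease time are both unknown.

Chen, Krishnan and Sontag (2021) formalized this task and proposed the SubLign model for it. Their theorem recovers subtypes, delays and trajectories from noiseless data by fitting a polynomial to each patient. The length of the observation window plays no part in that theorem. They leave open both noise and, for their generative model, dependence between entry time and subtype.

With noise, the window matters. In a window of length $w$, the $j$-th derivative of a trajectory moves the measurements by about $w^j$. For small $w$, one record reveals neither its slope nor its curvature, so information must be pooled across patients. Pooling is obstructed by the unknown mix of subtypes at each severity, because a change in the mix can hide a change in the trajectories.

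One might expect extra visits inside a vanishing window to improve only the constants. We show that they change the exponent. The cohort can estimate the average of a product of derivatives of orders $j_1,j_2,\dots$ at a cost of about $w^{-2(j_1+j_2+\cdots)}$ patients. Such products are indexed by integer partitions. In the generic case, the unknown mix absorbs the $K$ cheapest products, and the next one determines every trajectory.

For one biomarker with increasing trajectories, and at fixed accuracy, our contributions are the following.

1. We prove a lower bound for every procedure, at almost every choice of trajectories, when the subtypes overlap in severity at entry.
2. We give one confidence procedure that needs no knowledge of the entry law and, at almost every choice of trajectories:
   - matches the lower bound up to a constant for generic entry densities whose support avoids a finite set;
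   - does so uniformly in $w$, $M$ and the noise level $\sigma$, for small $w<\sigma/\sqrt M\le1$;
   - needs at most the square of that sample size for arbitrary entry densities.
3. We show that the worst case over distinct trajectories and entry densities has exponent $4K-2$. Linear trajectories with uniform delays attain it, however many visits are made.

## 2 Related Work

Joint inference of subtype and stage has been studied in event-based models (Young et al., 2018) and mixed-effects models (Kaisaridi et al., 2026). Dawson and Müller (2018) reconstruct long-term dynamics from the levels and slopes of short records. Besides Chen et al. (2021), identifiability with an unknown time origin is established by Woodbridge et al. (2023) for one trajectory in discrete time. Jawad and Ravindra (2027) obtain sharp thresholds for two branches when progression time is known. Their lower bounds extend to learned times that carry no information about the branch. We know of no earlier result that determines the dependence on window length for subtypes with unknown delays.

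Our statistical tools come from mixture estimation. The exponent $4K-2$ is familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and our worst-case theorem transfers that phenomenon to short windows. We use Hermite debiasing as in Wu and Yang (2020). González-Sanz et al. (2025) combine debiased moments with vanishing polynomials to estimate algebraic sets, and our bound for nongeneric entry laws uses the same idea.

In orbit recovery, high-noise sample complexity is governed by the first identifying moment (Perry et al., 2019; Bandeira et al., 2023), and a generic shift law can lower its order (Abbe et al., 2019). Here the noise is bounded, each derivative has its own scale, and the nuisance consists of $K$ unknown measures. Our main algebraic step resembles the generalized trisecant lemma (Chiantini and Ciliberto, 2002). It works with only $K+1$ coordinates, whatever the number of derivatives, by using the branch points of the inverse trajectories.

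## 3 The Short-Window Model and a Moment Procedure

**Generative model.** Fix $K\ge2$, $P\ge1$, and a known $C^\infty$ link $f:\mathbb R\to\mathbb R$ with $f'>0$. The identity and the sigmoid are examples.

A polynomial $p(t)=\theta_1t+\dots+\theta_Pt^P$ is *progressive* if $p'>0$ on some interval $[0,T]$ with $p(T)=1$. We call its value the *severity*, and write $t_p:[0,1]\to[0,T]$ for its inverse. The range $[0,1]$ is a normalization, since an affine change can be absorbed into $f$. Progressive polynomials form an open subset of $\mathbb R^P$. We fix a compact subset $\Theta$ of it with nonempty interior.

A *population* consists of trajectories $\mathbf p=(p_1,\dots,p_K)\in\Theta^K$ and an *entry law* $\alpha=(\alpha_1,\dots,\alpha_K)$. The $\alpha_k$ are arbitrary nonnegative measures on $[0,1]$ with total mass one. Each of $N$ independent patients is generated by

$$
\Pr(S=k,\ Z\in dz)=\alpha_k(dz),\qquad \delta=t_{p_S}(Z),\qquad
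Y_m=f\big(p_S(\delta+w\tau_m)\big)+\sigma\xi_m. \tag{1}
$$

Here $m=1,\dots,M$, $\tau_m=(m-1)/(M-1)$, and the $\xi_m$ are independent standard Gaussians. Only $Y$ is observed, and $w,\sigma,M$ are known. This is the one-biomarker model from the theorem of Chen et al., with noise added and with the delay $\delta$ parameterized by the severity $Z$ at entry.

**Costs.** Put $s=\sigma/\sqrt M$ and $d=\min(M-1,P)$. For $a\in\mathbb N^d$, where $0\in\mathbb N$, define

$$
|a|=\sum_j a_j,\qquad \operatorname{wt}(a)=\sum_j j\,a_j,\qquad
c(a)=\prod_{j=1}^d\Big(\frac{s}{w^j}\Big)^{2a_j}.
$$

The index $a$ encodes the partition of $\operatorname{wt}(a)$ with $a_j$ parts equal to $j$.

### 3.1 Step 1: Estimating moments

Let $\psi_0,\dots,\psi_d$ be the monic orthogonal polynomials of the uniform law on $\{\tau_m\}$, with norms $\kappa_j$. For each patient compute

$$
X_j=\frac{1}{M\kappa_j^2w^j}\sum_m\psi_j(\tau_m)Y_m,\qquad v_j=\frac{s^2}{\kappa_j^2w^{2j}}.
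$$

Let $H_n(x;v)=\mathbb E(x+i\sqrt v\,\xi)^n$, with $\xi$ standard Gaussian, be the scaled Hermite polynomial. For $b\in\mathbb N$ and $a\in\mathbb N^d$ put

$$
G_{b,a}=H_b(X_0;v_0)\prod_{j=1}^dH_{a_j}(X_j;v_j).
$$

Write $\bar G_{b,a}$ for its sample mean and $\mu_{b,a}(\mathbf q,\beta)$ for its expectation under a population $(\mathbf q,\beta)$.

### 3.2 Step 2: Forming a confidence set

Appendix C shows that $\mathbb E\,G_{b,a}^2\le C_{b,a}\,c(a)$ for all populations whenever $w<s\le1$. Fix positive numbers $R_{b,a}$ with $\sum_{b,a}C_{b,a}/R_{b,a}^2\le0.05$. The procedure returns

$$
\widehat{\mathcal C}=\Big\{\mathbf q\in\Theta^K:\ \text{for some }\beta,\ \ |\bar G_{b,a}-\mu_{b,a}(\mathbf q,\beta)|\le R_{b,a}\sqrt{c(a)/N}\ \text{ for all }b,a\Big\}. \tag{2}
$$

## 4 Sample Complexity under a Noisy Model

Let $\rho(\mathbf p,\mathbf q)$ be the Euclidean distance between coefficients, minimized over relabelings of the subtypes. A confidence procedure is *honest* if, under every population, it contains the true trajectories with probability at least $0.95$.

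Define $N^*=N^*(\mathbf p,\alpha,\varepsilon)$ as the least $N$ for which some honest procedure lies inside $\{\mathbf q:\rho(\mathbf p,\mathbf q)<\varepsilon\}$ with probability at least $0.95$ under $(\mathbf p,\alpha)$.

**Assumption 1.** The trajectories $p_1,\dots,p_K$ are distinct and lie in the interior of $\Theta$.

**Assumption 2.** $M\ge2$ and $0<w<s\le1$.

Under Assumption 2 the costs $c(a)$ can be listed in increasing order, with multiplicity, as $1=c_1\le c_2\le\cdots$.

We use three properties of the true entry law. Let $\nu=\sum_k\alpha_k$. Let $\mathcal A$ be the ring of real functions that are analytic near $[0,1]$ and algebraic over $\mathbb R(z)$.

- The law is *spread* if each $\alpha_k$ has infinite support.
- It is *overlapping* if $\lambda_k=d\alpha_k/d\nu\ge\gamma$ for all $k$ and some $\gamma>0$.
- It is *free* if an identity of measures $\sum_kg_k\alpha_k=0$ with $g_k\in\mathcal A$ forces every $g_k$ to be zero.

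Section 5 shows that generic densities, and truncated exponential and normal delays, are free. Honesty is required over all entry laws, with or without these properties.

The symbols $\lesssim,\gtrsim,\asymp$ denote bounds that hold for each sufficiently small fixed $\varepsilon$ and all $w\le w_0$. The constants and $w_0$ may depend on $K,P,f,\Theta,\mathbf p,\alpha,\varepsilon$. They do not depend on $w,\sigma,M$.

**Theorem 1.** *Under Assumptions 1 and 2, for Lebesgue-almost every $\mathbf p$ there is a finite set $\mathcal E\subset(0,1]$ with the following properties.*

*(a) If $\alpha$ is overlapping, then $N^*\gtrsim c_K$. If also $\operatorname{supp}\nu\cap\mathcal E=\emptyset$, then $N^*\gtrsim c_{K+1}$.*

*(b) If $\alpha$ is free, then $N^*\lesssim c_{K+1}$.*

*(c) If $\alpha$ is spread, then $N^*\lesssim c_{K+1}^2$.*

*In particular, $N^*\asymp c_{K+1}$ for every free, overlapping entry law whose support avoids $\mathcal E$.*

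**Theorem 2.** *Under Assumptions 1 and 2, every $\mathbf p$ and every spread $\alpha$ satisfy $N^*\lesssim(s/w)^{4K-2}$. If every $p_k$ is linear and every $\alpha_k$ is a positive multiple of Lebesgue measure, then $N^*\asymp(s/w)^{4K-2}$.*

The procedure (2) attains all the upper bounds.

**Proof sketch.** Full proofs are in the appendix. Consider the average, at a given severity, of the product of derivatives indexed by $a$. A discrepancy in this average takes about $c(a)$ patients to detect.

At each severity the entry law has $K$ weights. After a small change of trajectories, we re-solve for the weights so that the $K$ cheapest averages are unchanged. This gives the lower bound.

For the upper bound, the $K+1$ cheapest products turn each trajectory into a vector of algebraic functions of severity. The $K$ true vectors span a hyperplane, which a free entry law reveals. If another trajectory lies in this hyperplane, it must share all critical values of each true trajectory that appears in its expansion. A polynomial of degree at most $P$ has enough critical values for only one of them.

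**Remarks.**

*On the target.* When $w/s\to0$, records of two patients with equal entry severity become indistinguishable, whatever their subtypes (Lemma 3 with $\Lambda=\{0\}$). We therefore estimate trajectories and make no claim about individual labels.

*On the lower bounds.* Each compares two populations with the same law of entry severity. It therefore also limits point estimators, including any fit of SubLign, at one of those two populations.

*On irregular visits.* The lower bounds hold for arbitrary deterministic, patient-specific schedules of at most $M$ visits in $[0,w]$, if the costs are computed with $d=P$. See Appendix B.

## 5 Examples and Analysis

### 5.1 Entry laws

**Proposition 3.** *Let the $p_k$ be distinct, and let $I\subset[0,1]$ be a closed interval of positive length.*

*(i) Let $Q$ be a nonconstant real polynomial. Suppose each subtype has positive probability and its delay has density proportional to $e^{Q(t)}$ on $t_{p_k}(I)$. Then $\alpha$ is free and overlapping.*

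*(ii) Among $K$-tuples of positive continuous functions on $I$, with the uniform norm, those that normalize to a free entry law contain a dense $G_\delta$ set. All such tuples give overlapping laws.*

Part (i) covers exponential or normal delays in a study that enrolls patients whose severity lies in $I$.

### 5.2 The exponent at fixed noise

Let $\Pi_d(r)=\#\{a\in\mathbb N^d:\operatorname{wt}(a)\le r\}$, and let $r=r_d(K)$ be the least integer with $\Pi_d(r)>K$.

**Corollary 4.** *Fix $M\ge2$ and $0<\sigma\le\sqrt M$. Take $\mathbf p$ as in Theorem 1 and an overlapping $\alpha$. Suppose that $\operatorname{supp}\nu$ avoids $\mathcal E$, or that $K\ne\Pi_d(r-1)$. Then, with constants that may now depend on $\sigma$ and $M$,*

$$
N^*\asymp w^{-2r}\ \text{ if $\alpha$ is free},\qquad\quad w^{-2r}\lesssim N^*\lesssim w^{-4r}\ \text{ if $\alpha$ is spread}.
$$

*Proof.* At fixed $s$, the cost $c_n$ is of order $w^{-2r'}$, where $r'$ is least with $\Pi_d(r')\ge n$. Hence $c_{K+1}\asymp w^{-2r}$, and $c_K$ has the same order unless $K=\Pi_d(r-1)$. Apply Theorem 1. ∎

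| Exponent of $1/w$ | $K=2$ | $K=3$ | $K=5$ | $K=10$ | $K=50$ |
|---|---|---|---|---|---|
| $2r$ for $d=1$ | 4 | 6 | 10 | 20 | 100 |
| $2r$ for $d=2$ | 4 | 4 | 6 | 10 | 26 |
| $2r$ for $d=3$ | 4 | 4 | 6 | 8 | 18 |
| $2r$ for $d\ge8$ | 4 | 4 | 6 | 8 | 16 |
| Worst case, any $d$ | 6 | 10 | 18 | 38 | 198 |

For fixed $d$, counting lattice points in a simplex gives $\Pi_d(r)\sim r^d/(d!)^2$. Therefore

$$
2r_d(K)\sim2\big((d!)^2K\big)^{1/d}\qquad(K\to\infty).
$$

For large $K$, each added visit thus lowers the exponent until $M=P+1$, and later visits leave it unchanged. The visit count assumed by Chen et al. is exactly this saturation point.

For unrestricted parts, Hardy and Ramanujan (1918) give $\log\Pi_\infty(r)\sim\pi\sqrt{2r/3}$. Since $\Pi_d(r)=\Pi_\infty(r)$ for $r\le d$, we obtain

$$
2r_d(K)\sim\frac{3}{\pi^2}\log^2K\qquad\text{when } d\ge\log^2K.
$$

These asymptotics describe the exponent. The limit $w\to0$ is taken first.

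### 5.3 Two small cases

*Three curved subtypes.* For $K=3$ and $d\ge2$,

$$
c_4=\min\{s^2/w^4,\ s^6/w^6\}.
$$

The deciding statistic changes at $w=s^2$. For shorter windows it is the mean curvature, and for longer windows it is the third moment of the slope.

*The sigmoid model.* Take $P=1$ and the sigmoid link. For almost all slopes, truncated exponential delays cost $(s/w)^{2K}$ patients. No exceptional set is needed, because the matrix defining $\mathcal E$ in Appendix A does not depend on severity. Uniform delays cost $(s/w)^{4K-2}$. So freeness cannot be dropped from Theorem 1(b), and the power $2$ in Theorem 1(c) cannot be replaced by a smaller number valid for all $K$.

## 6 Discussion

Noiseless identifiability under delayed entry does not yield a noisy guarantee that is uniform in the window. For generic overlapping populations whose entry severities avoid a finite set, the required cohort size is the $(K+1)$-th term of an explicit list indexed by partitions.

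Our constants come from compactness and are not explicit, and we make no computational claim for (2). We treat one increasing biomarker. When entry severities meet $\mathcal E$, a gap between $c_K$ and $c_{K+1}$ remains. For generic curved trajectories with uniform delays, we determine the exponent only within the range in Corollary 4. Finally, the lower bounds use the freedom of entry to depend on subtype. How much an assumption of independence would save is open.

## References

- E. Abbe, T. Bendory, W. Leeb, J. Pereira, N. Sharon, A. Singer (2019). Multireference alignment is easier with an aperiodic translation distribution. arXiv:1710.02793.
- A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. Wein (2023). Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66.
- J. Bochnak, M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry.* Springer.
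- I. Chen, R. Krishnan, D. Sontag (2021). Clustering interval-censored time-series for disease phenotyping. arXiv:2102.07005.
- L. Chiantini, C. Ciliberto (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.
- M. Dawson, H.-G. Müller (2018). Dynamic modeling of conditional quantile trajectories, with application to longitudinal snippet data. *J. Amer. Statist. Assoc.* 113.
- A. González-Sanz, G. Mordant, Á. Samperio, B. Sen (2025). Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
- G. H. Hardy, S. Ramanujan (1918). Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.* 17.
- P. Heinrich, J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- T. Jawad, V. Ravindra (2027). When is branching structure learnable? Detection and assignment thresholds from sparse longitudinal data. arXiv:2612.47037.
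- S. Kaisaridi, J. Ortholand, C. Tuna, H. Chabriat, S. Tezenas du Montcel (2026). A mixture model for subtype identification in the context of disease progression modeling. arXiv:2603.04286.
- A. Perry, J. Weed, A. Bandeira, P. Rigollet, A. Singer (2019). The sample complexity of multi-reference alignment. arXiv:1707.00943.
- Y. Woodbridge, M. Mandel, Y. Goldberg, A. Huppert (2023). Estimating mean viral load trajectory from intermittent longitudinal data and unknown time origins. arXiv:2308.08902.
- Y. Wu, P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. arXiv:1807.07237.
- A. Young et al. (2018). Uncovering the heterogeneity and temporal complexity of neurodegenerative diseases with Subtype and Stage Inference. *Nature Communications* 9.

# Appendix

- Appendix A defines the generic trajectories and proves the algebraic lemma.
- Appendix B proves the lower bounds.
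- Appendix C proves the upper bounds.
- Appendix D proves Proposition 3.

## A Generic Trajectories

### A.1 Notation

For progressive $p$, put

$$
u_j(p,z)=p^{(j)}(t_p(z))/j!,\qquad u^a=\prod_{j\le d}u_j^{a_j}.
$$

These functions are jointly continuous, belong to $\mathcal A$ as functions of $z$, and satisfy $u_j(p,0)=\theta_j$. Since $u_1=1/t_p'$ and $t_p(0)=0$, the function $u_1(p,\cdot)$ determines $p$. A nonzero element of $\mathcal A$ has finitely many zeros in $[0,1]$.

Order $\mathbb N^d$ by cost. Break ties by putting larger $|a|$ first, and then lexicographically. Let $\Lambda_n$ consist of the first $n$ indices. Since $c(a)=s^{2|a|}w^{-2\operatorname{wt}(a)}$ and $w<s\le1$, the following hold.

- **(O1)** The indices $0,e_1,\dots,Ke_1$ show that $c_{K+1}\le(s/w)^{2K}$. Also $c(a)\ge(s/w)^{2\operatorname{wt}(a)}$. So every member of $\Lambda_{K+1}$ has weight at most $K$.
- **(O2)** The first two indices are $0$ and $e_1$. If $d=1$, then $\Lambda_{K+1}=\{0,\dots,K\}$.
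- **(O3)** If $\operatorname{wt}(a')=\operatorname{wt}(a)$ and $|a'|>|a|$, then $a'$ precedes $a$.

By (O1), only finitely many tuples $(d,\Lambda_{K-1},\Lambda_K,\Lambda_{K+1})$ occur as $w,\sigma,M$ vary. We argue for one such tuple. Taking unions of the exceptional sets and the worst of the constants then gives the uniform statements.

Let $A_n(\mathbf p,z)$ be the $n\times K$ matrix with entries $u(p_k,z)^a$, $a\in\Lambda_n$. Define

$$
\mathbf j_p(T)=\Big(\prod_{j\le d}\big(p^{(j)}(T)/j!\big)^{a_j}\Big)_{a\in\Lambda_{K+1}},\qquad J(p)=\mathbf j_p(t_p)\in\mathcal A^{K+1}.
$$

### A.2 The generic conditions

**Lemma 1.** *Almost every tuple $\mathbf p$ of progressive polynomials satisfies the following.*

- **(G1)** *$A_K(\mathbf p,0)$ is invertible.*
- **(G2)** *$A_{K-1}(\mathbf p,z)$ has rank $K-1$ for every $z\in[0,1]$.*
- **(G3)** *If $P\ge2$, each $p_k$ has degree $P$, and their $K(P-1)$ complex critical values are all distinct.*
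- **(G4)** *If $P\ge2$, then for each $k$ and each nonzero complex root $x$ of $p_k$, the vectors $\mathbf j_{p_1}(0),\dots,\mathbf j_{p_K}(0),\mathbf j_{p_k}(x)$ are linearly independent.*

*Proof.* Distinct monomials are linearly independent. So for any finite $\Lambda$, the vectors $(\theta^a)_{a\in\Lambda}$ with $\theta$ real span $\mathbb C^\Lambda$, and any independent family can be completed to a basis with such vectors. In particular, $\det A_K(\mathbf p,0)$ is a nonzero polynomial in the coefficients. This proves (G1).

For (G2), regard the derivatives $(u_j(p_k,z))_{j\le P,\,k\le K}$ as $KP$ independent variables. The minor that omits column $k$ is a nonzero polynomial and involves no variable of subtype $k$. These $K$ minors therefore have no common nonconstant factor. Their common real zero set $V$ has dimension at most $KP-2$.

The map $(\mathbf p,z)\mapsto\big((u_j(p_k,z))_{j,k},z\big)$ is semialgebraic. It is finite-to-one, because $p_k$ is a translate of $z+\sum_{j\le P}u_jT^j$ that vanishes at $0$. The preimage of $V\times[0,1]$ thus has dimension at most $KP-1$, as does its projection to $\mathbf p$ (Bochnak et al., 1998, §2.8). That projection is a null set.

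Condition (G3) is the nonvanishing of a rational function of the coefficients. It holds for $p_k=k(t+t^P)$, so it holds almost everywhere.

For (G4), multiply the determinants over all roots $x$ of $p_k(T)/T$. The product is symmetric in the roots, so it is a rational function of the coefficients. Take $p_k=t+t^P$. Then $p_k'(x)=1-P\ne p_k'(0)$, so $\mathbf j_{p_k}(0)$ and $\mathbf j_{p_k}(x)$ are independent by (O2). By the first paragraph, each determinant is a nonzero polynomial in the remaining trajectories. The product is therefore not identically zero. ∎

For $\mathbf p$ satisfying these conditions, define

$$
\mathcal E=\{z\in[0,1]:\det A_K(\mathbf p,z)=0\}.
$$

By (G1), this is a finite subset of $(0,1]$.

### A.3 The hyperplane contains no other trajectory

Taylor expansion at $z=0$ embeds $\mathcal A$ in the algebraically closed field $\Omega$ of complex Puiseux series. Linear dependence is decided by minors, so it is the same over $\Omega$ and over the fraction field of $\mathcal A$. By (G1), the vectors $J(p_1),\dots,J(p_K)$ span a hyperplane $W\subset\Omega^{K+1}$.

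**Lemma 2.** *Assume (G1), (G3) and (G4). If $q$ is progressive of degree at most $P$ and $J(q)\in W$, then $q\in\{p_1,\dots,p_K\}$.*

*Proof.* If $P=1$, then $J(p)=(1,\theta_1,\dots,\theta_1^K)$, and the Vandermonde determinant gives the claim.

Let $P\ge2$ and write $J(q)=\sum_ig_iJ(p_i)$ with $g_i\in\Omega$. Fix $k$ with $g_k\ne0$. We claim that every critical value $\zeta$ of $p_k$ is a critical value of $q$. Suppose that some $\zeta$ is not.

**Step 1: a field that misses $t_{p_k}$.** Let $\mathbb F\subset\Omega$ be the splitting field over $\mathbb C(z)$ of $q(T)-z$ and all $p_i(T)-z$ with $i\ne k$. By (G3) and our supposition, these polynomials have simple roots at $z=\zeta$. They split over $\mathbb C((z-\zeta))$ by the implicit function theorem. So $\mathbb F$ embeds in that field over $\mathbb C(z)$.

The polynomial $p_k(T)-z$ does not split over $\mathbb C((z-\zeta))$. If it did, its roots would be power series, because its leading coefficient is constant. Their constant terms would be the roots of $p_k-\zeta$, one of which is a critical point. Differentiating $p_k(t(z))=z$ for that root would give $0=1$ at $z=\zeta$.

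Now $p_k(T)-z$ is irreducible over $\mathbb C(z)$, and $\mathbb F$ is normal. If $\mathbb F$ contained one root it would contain all of them. Hence $t_{p_k}\notin\mathbb F$, and its minimal polynomial over $\mathbb F$ has a second root $\tilde t\in\Omega$.

**Step 2: the second root also lies in $W$.** Since $g_k\ne0$, the vectors $J(q)$ and $J(p_i)$, $i\ne k$, span $W$. Their entries lie in $\mathbb F$, so $W$ is the kernel of some $\ell\in\mathbb F^{K+1}$. The polynomial $\ell\cdot\mathbf j_{p_k}(T)\in\mathbb F[T]$ vanishes at $t_{p_k}$, and hence at $\tilde t$. Therefore

$$
\det\big[J(p_1),\dots,J(p_K),\mathbf j_{p_k}(\tilde t)\big]=0.
$$

The roots of $p_k(T)-z$ in $\Omega$ have no negative powers of $z$, and their constant terms are the roots of $p_k$ with multiplicity. The root $0$ is simple and is the constant term of $t_{p_k}$. So the constant term of $\tilde t$ is a nonzero root of $p_k$. By (G4), the determinant has a nonzero constant term. This contradiction proves the claim.

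**Step 3: counting critical values.** The polynomial $q$ has at most $P-1$ critical values. By the claim and (G3), at most one $g_k$ is nonzero. The coordinate $a=0$ shows that one $g_k$ equals $1$. The coordinate $a=e_1$ then gives $u_1(q,\cdot)=u_1(p_k,\cdot)$, so $q=p_k$. ∎

## B Lower Bounds

### B.1 Matching moments

At the visit times we can write

$$
p(t_p(z)+w\tau_m)=z+\sum_{j=1}^dw^j\,\tilde u_j(p,z)\,\tau_m^j. \tag{3}
$$

If $d=P$, take $\tilde u=u$. Otherwise $M=d+1\le P$, and we reduce each $\tau^i$ with $i>d$ modulo $\prod_m(\tau-\tau_m)$. The remainders have no constant term because $\tau_1=0$. This gives

$$
\tilde u_j=u_j+\sum_{i=d+1}^P\gamma_{ij}w^{i-j}u_i,
$$

with constants $\gamma_{ij}$ depending only on $M$. In both cases $\tilde u=u+O(w)$ uniformly.

**Lemma 3.** *Let $(\mathbf p,\alpha)$ and $(\mathbf q,\beta)$ have the same severity law $\nu$, with $\alpha_k=\lambda_k\nu$ and $\beta_k=\lambda'_k\nu$. Suppose that, $\nu$-almost everywhere,*

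$$
\sum_k\lambda_k(z)\,\tilde u(p_k,z)^a=\sum_k\lambda'_k(z)\,\tilde u(q_k,z)^a\qquad\text{for all }a\in\Lambda.
$$

*Under Assumption 2, the $\chi^2$ divergence between their one-patient laws is at most*

$$
C\Big(\max_{a\notin\Lambda}c(a)^{-1}+(w/s)^{4K}\Big),
$$

*where $C$ depends only on $K,P,f,\Theta$.*

*Proof.* Revealing $Z$ can only increase the divergence. Since $Z$ has the same law in both populations, it suffices to bound the divergence given $Z=z$.

Put $\eta_j=w^j\tilde u_j/s$. Then $|\eta|\le Cw/s\le C$ and $\eta^a=c(a)^{-1/2}\tilde u^a$. By (3), given the subtype, the vector $(Y-f(z)\mathbf 1)/\sigma$ has law $\mathcal N(h(\eta),I_M)$, where

$$
h(\eta)_m=\frac{f\big(z+s\sum_j\eta_j\tau_m^j\big)-f(z)}{s\sqrt M}.
$$

Because $s\le1$, on a fixed ball each coordinate of $h$, and of each partial derivative of order at most $2K$, is $O(M^{-1/2})$. These vectors therefore have bounded Euclidean norm.

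Let $L_\eta(x)=\exp(h(\eta)\cdot x-|h(\eta)|^2/2)$, and take all norms under $x\sim\mathcal N(0,I_M)$. Each $\eta$-derivative of $L_\eta$ of order at most $2K$ is $L_\eta$ times a polynomial in boundedly many Gaussians. The polynomial has bounded degree and coefficients, and the Gaussians have bounded variance. So the $L^4$ norm of each derivative is bounded, independently of $M$.

Taylor's formula with integral remainder and Minkowski's inequality give

$$
L_\eta=\sum_{|a|<2K}\eta^aD_a+\mathrm{Rem}_\eta,\qquad \|D_a\|_4\le C,\qquad \|\mathrm{Rem}_\eta\|_4\le C(w/s)^{2K}.
$$

The functions $D_a$ do not depend on the trajectory.

Let $L$ and $L'$ be the two mixtures of the $L_\eta$. The terms with $a\in\Lambda$ cancel in $L'-L$, so

$$
\|L'-L\|_4\le C\Big(\max_{a\notin\Lambda}c(a)^{-1/2}+(w/s)^{2K}\Big).
$$

Also $\|1/L_\eta\|_2=e^{3|h(\eta)|^2/2}\le C$, and convexity gives $\|1/L\|_2\le C$. The lemma follows from

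$$
\chi^2=\mathbb E\big[(L'-L)^2/L\big]\le\|L'-L\|_4^2\,\|1/L\|_2.\qquad∎
$$

With $d=P$, identity (3) and this proof apply to any schedule of at most $M$ visits in $[0,w]$. The alternatives constructed below then do not depend on the schedule. This proves the remark on irregular visits.

### B.2 From divergence to sample size

Suppose $\rho(\mathbf p,\mathbf q)\ge\varepsilon$ and the divergence for each patient is at most $\Delta$. A procedure as in the definition of $N^*$ contains $\mathbf q$ with probability at least $0.95$ under $(\mathbf q,\beta)$. It does so with probability at most $0.05$ under $(\mathbf p,\alpha)$. Hence

$$
0.9\le \mathrm{TV}\le\tfrac12\sqrt{e^{N\Delta}-1},
$$

which gives $N^*\ge1/\Delta$.

### B.3 Proof of Theorem 1(a)

Take $n=K$ if $\operatorname{supp}\nu$ avoids $\mathcal E$, and $n=K-1$ otherwise. By the definition of $\mathcal E$ or by (G2), the matrix $A_n(\mathbf p,z)$ has rank $n$ on the compact set $\operatorname{supp}\nu$.

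Let $\tilde A_n$ be the same matrix built from $\tilde u$. By continuity, for $\mathbf q$ near $\mathbf p$ and small $w$, its least singular value is bounded below on $\operatorname{supp}\nu$. So its pseudoinverse is a uniformly bounded right inverse. At each $z\in\operatorname{supp}\nu$ define

$$
\lambda'=\lambda+\tilde A_n(\mathbf q,z)^{+}\big(\tilde A_n(\mathbf p,z)-\tilde A_n(\mathbf q,z)\big)\lambda.
$$

Then $\tilde A_n(\mathbf q,z)\lambda'=\tilde A_n(\mathbf p,z)\lambda$. The row $a=0$ gives $\sum_k\lambda_k'=1$.

Moreover, $\lambda'-\lambda\to0$ as $\mathbf q\to\mathbf p$, uniformly in $z$ and small $w$. By Assumption 1, we can fix $\mathbf q\in\Theta^K$, independent of $w,\sigma,M$, with $\rho(\mathbf p,\mathbf q)>0$ and $\lambda_k'\ge\gamma/2$. Then $\beta_k=\lambda_k'\nu$ is an entry law.

Lemma 3 with $\Lambda=\Lambda_n$, together with (O1), bounds the divergence by $C/c_{n+1}$. Section B.2 gives $N^*\gtrsim c_{n+1}$ for every $\varepsilon\le\rho(\mathbf p,\mathbf q)$. ∎

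### B.4 The lower bound in Theorem 2

Write $p_k=x_kt$ and $\alpha_k=\lambda_k\,dz$. Consider the map

$$
(\lambda,x)\mapsto\Big(\sum_k\lambda_kx_k^j\Big)_{j=0}^{2K-1}.
$$

Its Jacobian is a confluent Vandermonde matrix with some columns scaled by the $\lambda_k>0$. So the map is a local diffeomorphism.

Perturb only the last moment. This gives nearby positive weights $\lambda'$ and slopes $x'$ with the same moments through order $2K-2$. We have $x'\ne x$, since otherwise the first $K$ moments would force $\lambda'=\lambda$. For a small perturbation, $q_k=x_k't$ lies in $\Theta$ and $\rho(\mathbf p,\mathbf q)>0$.

For a linear trajectory, $\tilde u$ consists of its slope followed by zeros. Lemma 3 therefore applies with $\Lambda$ containing every index except $je_1$, $j\ge2K-1$. The divergence is $O((w/s)^{4K-2})$, and Section B.2 completes the proof. ∎

## C Upper Bounds

### C.1 The statistics

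For $j\le d$, the norms $\kappa_j$ are bounded above and below uniformly in $M$. Indeed, each is positive for $M\ge j+1$ and converges, as $M\to\infty$, to the norm of the monic Legendre polynomial on $[0,1]$.

Put $F_j(p,z)=(f\circ p)^{(j)}(t_p(z))/j!$, so that $F_0=f(z)$, and write $F^a=\prod_{j=1}^dF_j^{a_j}$. Given $(S,Z)$, orthogonality makes the $X_j$ independent Gaussians with variances $v_j$. The polynomial $\psi_j$ is orthogonal to lower powers and has inner product $\kappa_j^2$ with $\tau^j$. Taylor's formula then shows that $X_j$ has conditional mean $F_j(p_S,Z)+O(w)$, uniformly.

For $X\sim\mathcal N(\mu,v)$, the definition of $H_n$ gives

$$
\mathbb EH_n(X;v)=\mu^n,\qquad \mathbb EH_n(X;v)^2\le C_n(\mu^2+v)^n.
$$

The first identity uses rotation invariance of a complex Gaussian, and the second uses Jensen's inequality.

Here $v_0\le1$, while $v_j$ is comparable to $s^2/w^{2j}\ge1$ for $j\ge1$. Thus $\mathbb EG_{b,a}^2\le C_{b,a}c(a)$. Chebyshev's inequality and a union bound show that (2) is honest. We also have, uniformly over populations,

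$$
\mu_{b,a}(\mathbf q,\beta)=\sum_k\int f(z)^bF(q_k,z)^a\,\beta_k(dz)+O_{b,a}(w). \tag{4}
$$

### C.2 Reduction to an identity of measures

**Lemma 4.** *Let $\Gamma\subset\mathbb N^d$ be finite. Suppose every population $(\mathbf q,\beta)$ satisfying*

$$
\sum_kF(p_k,\cdot)^a\,\alpha_k=\sum_kF(q_k,\cdot)^a\,\beta_k\qquad(a\in\Gamma) \tag{5}
$$

*has $\rho(\mathbf p,\mathbf q)=0$. Then (2) gives $N^*\lesssim\max_{a\in\Gamma}c(a)$.*

*Proof.* With probability at least $0.95$, the true population satisfies all inequalities in (2). On that event, every $\mathbf q\in\widehat{\mathcal C}$ has an entry law $\beta$ with

$$
|\mu_{b,a}(\mathbf q,\beta)-\mu_{b,a}(\mathbf p,\alpha)|\le2R_{b,a}\sqrt{c(a)/N}\qquad\text{for all }b,a. \tag{6}
$$

If the lemma failed, there would be a sequence of designs with $w\to0$ and $N/\max_\Gamma c(a)\to\infty$, and populations satisfying (6) with $\rho(\mathbf p,\mathbf q)\ge\varepsilon$. Pass to a subsequence along which $\mathbf q$ converges in $\Theta^K$ and $\beta$ converges weakly.

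By (4) and (6), in the limit the two sides of (5) give the same integral to every power of $f$. Since $f$ is injective, polynomials in $f$ are dense in $C[0,1]$. So the limit satisfies (5), although $\rho(\mathbf p,\mathbf q)\ge\varepsilon$. This is a contradiction. ∎

We next remove the link. By the chain rule, $F^a$ equals $f'(z)^{|a|}u^a$ plus terms $g(z)u^{a'}$ with $\operatorname{wt}(a')=\operatorname{wt}(a)$ and $|a'|>|a|$. The coefficients $g$ depend only on $f$. By (O3),

$$
(F(p,z)^a)_{a\in\Lambda_{K+1}}=B(z)\,J(p)(z),
$$

where $B(z)$ is continuous, triangular, invertible and independent of $p$.

Hence (5) with $\Gamma=\Lambda_{K+1}$ implies

$$
\sum_kJ(p_k)\,\alpha_k=\sum_kJ(q_k)\,\beta_k. \tag{7}
$$

With $\Gamma=\Lambda_{K+1}+\Lambda_{K+1}$, it implies both (7) and

$$
\sum_kJ(p_k)J(p_k)^\top\alpha_k=\sum_kJ(q_k)J(q_k)^\top\beta_k. \tag{8}
$$

### C.3 Proof of Theorem 1(b)

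Take $\Gamma=\Lambda_{K+1}$. Suppose $\ell\in\mathcal A^{K+1}$ annihilates every $J(q_k)$. Then (7) gives $\sum_k(\ell\cdot J(p_k))\,\alpha_k=0$. By freeness, $\ell$ annihilates every $J(p_k)$.

Clearing denominators extends this to all $\ell$ over the fraction field of $\mathcal A$. So $W$ lies in the span of the $K$ vectors $J(q_k)$. Since $\dim W=K$, those vectors form a basis of $W$. The $q_k$ are therefore distinct, and Lemma 2 places each in $\{p_1,\dots,p_K\}$. Thus $\rho(\mathbf p,\mathbf q)=0$, and Lemma 4 applies. ∎

### C.4 Proof of Theorem 1(c)

Take $\Gamma=\Lambda_{K+1}+\Lambda_{K+1}$. Its largest cost is $c_{K+1}^2$, because $c(a+a')=c(a)c(a')$.

Choose $\ell\in\mathcal A^{K+1}$ with kernel $W$. By (8),

$$
\sum_k\int(\ell\cdot J(q_k))^2\,d\beta_k=0.
$$

If $q_k\notin\{p_1,\dots,p_K\}$, then $\ell\cdot J(q_k)$ is a nonzero element of $\mathcal A$ by Lemma 2. So $\beta_k$ has finite support.

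Suppose some $p_i$ is missing from $\mathbf q$. Choose $\ell'\in\mathcal A^{K+1}$ that annihilates $J(p_k)$ for all $k\ne i$ but does not annihilate $J(p_i)$. Applying $\ell'$ to (7) shows that $(\ell'\cdot J(p_i))\,\alpha_i$ has finite support. Then $\alpha_i$ has finite support, contrary to assumption. So all $K$ distinct trajectories $p_i$ occur in $\mathbf q$, and Lemma 4 applies. ∎

### C.5 The upper bound in Theorem 2

Take $\Gamma=\{je_1:0\le j\le2K-1\}$, whose largest cost is $(s/w)^{4K-2}$. Since $F_1=f'u_1$, identity (5) holds with $u_1$ in place of $F_1$.

Suppose $p_i$ is missing from $\mathbf q$, and put

$$
\Phi(z,x)=\prod_{k\ne i}\big(x-u_1(p_k,z)\big)\prod_k\big(x-u_1(q_k,z)\big).
$$

This has degree $2K-1$ in $x$, so (5) gives $\Phi(z,u_1(p_i,z))\,\alpha_i(dz)=0$. The function multiplying $\alpha_i$ is a nonzero element of $\mathcal A$, because $u_1$ determines the trajectory. So $\alpha_i$ has finite support, a contradiction. Lemma 4 completes the proof. ∎

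## D Proof of Proposition 3

We use a classical fact from differential algebra and include its proof. Let $h_1,\dots,h_K$ be analytic algebraic functions on an interval, with nonconstant pairwise differences. Then there is no nontrivial relation $\sum_kg_ke^{h_k}=0$ with analytic algebraic $g_k$ on any subinterval.

Suppose otherwise, and take a relation with the fewest terms. It has at least two. On a subinterval, divide by the first term to obtain $1+\sum_{k\ge2}\tilde g_ke^{\tilde h_k}=0$. Differentiation gives a shorter relation, which must be trivial. Hence $d\tilde h_2=-d\tilde g_2/\tilde g_2$. Consider a compact Riemann surface on which both functions are meromorphic. The left side has a pole of order at least two, since $\tilde h_2$ is nonconstant. The right side has only simple poles, a contradiction.

**(i)** On $I$, the density of $\alpha_k$ is a positive multiple of $t_{p_k}'e^{h_k}$ with $h_k=Q\circ t_{p_k}$. These densities are positive and continuous, so the law is overlapping.

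If $h_k-h_l$ were constant, evaluation at $z=0$ would show that it is zero. Since $Q$ is injective on some interval $[0,t_0]$, this would give $t_{p_k}=t_{p_l}$ and so $p_k=p_l$. The pairwise differences are therefore nonconstant, and the fact above gives freeness.

**(ii)** Overlap is immediate. Let $\mathcal G_n$ be the set of tuples $(g_k)$ of $n$-Lipschitz functions on $I$ with $\max_k\|g_k\|_\infty=1$, each satisfying a nonzero polynomial equation in $(z,g_k)$ of degree at most $n$. This set is compact, by the Arzelà–Ascoli theorem and normalization of the equations.

It follows that the set $\mathcal B_n$ of density tuples $(\phi_k)$ with $\sum_kg_k\phi_k=0$ for some $g\in\mathcal G_n$ is closed. Every tuple that is not free lies in some $\mathcal B_n$.

Each $g\in\mathcal G_n$ is analytic off a finite set, so it is analytic and nonzero on some subinterval. By the fact above, $\mathcal B_n$ contains no tuple of the form $\phi_k=r_k(z)e^{kz}$ with positive polynomials $r_k$. Such tuples are dense. Each $\mathcal B_n$ is therefore nowhere dense, and Baire's theorem gives the result. ∎
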